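# On the size of the training systems needed by the MiMoD concept learning algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Divroodi, Ha, Nguyen and Nguyen proved that their algorithm MiMoD learns every concept of $\mathcal{ALC}$, extended with any of inverse roles, bounded number restrictions and local reflexivity, from a suitable finite interpretation. For a target of modal depth $d$, the size of their interpretation is a tower of exponentials of height $d+O(1)$. We determine how far this height can be lowered, over any fixed signature with a concept name and a role name. We construct $\mathcal{ALC}$ concepts of depth at most $d$ and size $O(d^5)$ for which MiMoD needs height $d/2-O(1)$, even if a teacher chooses the training system and breaks all ties. For targets without number restrictions, this is optimal: for depth at most $d$ and size at most $n$, with $n$ between $d^6$ and a tower of height $d$, the worst-case height is $(d+\log^* n)/2\pm O(1)$. If MiMoD uses $\mathcal{ALC}$ selectors and has to succeed however ties are broken, height $d-1$ is necessary.

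**Keywords** Concept learning · Description logics · Bisimulation · Universal interpretations · Lower bounds

## 1 Introduction

A decision tree learner recovers a Boolean formula from its truth table, so exponentially many examples suffice in propositional logic. In this paper, we show that a natural analogue of this learner for description logics (DLs) can need non-elementarily many examples, however well they are chosen.

We work in the setting where the learner receives a finite interpretation, called a *training system*, together with the extension of an unknown target concept in it. The learner is *correct* if its output is equivalent to the target in all interpretations.

Divroodi et al. [8] proved that correct learning is possible in $\mathcal{ALC}$ and several of its extensions, and called this property C-learnability. Their algorithm MiMoD refines a partition of the domain, always using a test of the least possible modal depth. Their training system is a *universal interpretation*, in which every satisfiable concept up to the depth of the target has an instance. Its size is non-elementary, although a satisfiable $\mathcal{ALC}$ concept always has a model of exponential size. We ask how much of this universality is needed.

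### 1.1 Related work on learning from chosen examples

Samples chosen to lead a given learner to its target were studied for formal languages by Gold [12] and de la Higuera [15]. Goldman and Kearns [13] studied teaching sets, which must exclude every competing hypothesis. The requirement in our main theorem is weaker than both: the sample only has to admit one correct run of one algorithm.

### 1.2 Related work on concept learning in description logics

Bisimulation-based concept learning is due to Nguyen and Szałas [17] and was developed further in [18]. MiMoD is the version of this method that minimizes modal depth. We know of no published lower bound on its training systems. The closest results are of two kinds.

- Ten Cate et al. [3] proved that algorithms returning $\mathcal{EL}$ concepts of minimal depth cannot PAC learn from polynomially many examples. Funk et al. [10] proved the same for $\mathcal{ALC}$ and several of its fragments, and they discuss bisimulation-based fitting in [11]. The bounds of [3,10] cover all depth-minimizing learners, but concern random examples from an unfavourable distribution.
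- Ten Cate and Koudijs [4] showed that sets of examples that uniquely characterize positive modal formulas can need non-elementary size. See [5] for other concept languages and [9] for a similar bound for $\mathcal{EL}$ ontologies. These bounds concern examples that exclude all other hypotheses.

Short formulas that enforce models of tower size are known for modal team logic [16] and for modal logic with propositional quantifiers on trees [1]. In particular, Lück [16] enforces models that realize all types of bounded depth. We borrow from these works the idea of comparing trees by alternating choices. Since $\mathcal{ALC}$ cannot express such choices, we obtain them from the successive stages of the learner.

### 1.3 Our contributions

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$, and let $\log^* n$ be the least $j$ with $\mathrm{tow}(j)\ge n$. For a fixed signature with a concept name and a role name, we prove the following.

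- *Universality is necessary up to half the depth.* There are $\mathcal{ALC}$ concepts of depth at most $d$ and size $O(d^5)$ such that any training system admitting a correct run is universal for a sublanguage of depth $d/2-O(1)$, and has tower size of that height. This holds for MiMoD in every logic of [8] (Theorem 4.2 and Corollary 6.2).
- *Half the height is sufficient.* Every target of depth $d$ and size $n$ without number restrictions has a correct run on a system whose size is a tower of height $(d+\log^* n)/2+O(1)$. For $d^6\le n\le\mathrm{tow}(d)$, this height is optimal in the worst case up to an additive constant (Theorems 5.4 and 6.1).
- *The saving depends on tie-breaking.* If all runs have to be correct, as in [8, Theorem 6.1], then MiMoD for $\mathcal{ALC}$ needs $\mathrm{tow}(d-1)$ elements to learn $(\exists r.)^dA$ (Theorem 7.1).

The non-elementary cost is caused by the preference for small modal depth. Without it, every $\mathcal{ALC}$ target has a correct run on a system of doubly exponential size (Proposition 7.2).

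### 1.4 The structure of this paper

Section 2 fixes notation, and Sect. 3 recalls MiMoD and proves two properties of its runs. Sections 4 and 5 give the lower and upper bounds, which are combined in Sect. 6. Section 7 treats tie-breaking and the priority rule, and Sect. 8 concludes.

## 2 Notation and bounded bisimulation

Fix a finite signature $\Sigma$ containing a concept name $A$ and a role name $r$. Fix also a set $\Phi\subseteq\{I,Q_k,\mathsf{Self}\}$ of features, where $k\ge1$. Constants hidden in $O(\cdot)$ depend only on $\Sigma$ and $\Phi$. Individual names play no part and are omitted.

A *role* is a role name or, if $I\in\Phi$, the inverse of one. An *atom* is a concept name or, if $\mathsf{Self}\in\Phi$, a concept $\exists q.\mathsf{Self}$, which holds at the elements with a loop for the role name $q$. Concepts of $\mathcal L_{\Sigma,\Phi}$ are built from atoms and $\top$ by Boolean operations, $\exists R.D$ and, if $Q_k\in\Phi$, the number restrictions ${\ge}h\,R.D$ with $h\le k$. We read $\forall R.D$ as $\neg\exists R.\neg D$. The semantics is the usual one [8]. The *size* of a concept is its number of symbols. Its *depth* is its modal depth, with atoms having depth 0.

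A *point* is an interpretation with a distinguished element. We identify a concept with the class of points satisfying it, so $D\sqsubseteq E$ means inclusion in all interpretations.

Write $x\sim_0y$ if the points $x,y$ satisfy the same concept names. Write $x\sim_{j+1}y$ if, in addition, for every role name $q$, their $q$-successors realize the same $\sim_j$-classes. Define $\approx_j$ in the same way using all atoms and all roles. We use the following standard facts (see [2] for the first two).

- **(F1)** $x\sim_jy$ iff $x,y$ agree on all $\mathcal{ALC}$ concepts of depth at most $j$. The same holds for $\approx_j$ and the concepts of $\mathcal L_{\Sigma,\Phi}$ without number restrictions.
- **(F2)** The truth of a concept of depth $j$ at $x$ depends only on the part of the interpretation within undirected distance $j$ of $x$.
- **(F3)** If $c,n_0,n_1,\dots$ are positive integers with $n_{i+1}\le2^{cn_i}$, then $n_i\le\mathrm{tow}(i+\log^*(2cn_0))$. Indeed, $2cn_{i+1}\le2^{2cn_i}$.

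By (F3), the relation $\approx_j$ has at most $\mathrm{tow}(j+O(1))$ classes.

## 3 The MiMoD algorithm

MiMoD [8, Sect. 5] receives a finite interpretation $\mathcal I$ and the set $C^{\mathcal I}$, where $C$ is the target. Say that $D$ *splits* $B$ if both $(B\sqcap D)^{\mathcal I}$ and $(B\sqcap\neg D)^{\mathcal I}$ are non-empty. The algorithm grows a binary tree of concepts, called *blocks*, from the root $\top$.

1. The *selectors* are the atoms, the concepts $\exists R.B$ and, if $Q_k\in\Phi$, the concepts ${\ge}h\,R.B$ with $1\le h\le k$. Here $B$ is any block created so far.
2. While $C$ splits some leaf, choose a leaf $B$ and a selector $D$ that splits it, with the depth of $D$ minimal over all such pairs. Give $B$ the children $B\sqcap D$ and $B\sqcap\neg D$. We call $D$ the *test* at $B$.
3. Return the union of the leaves $B$ with $B^{\mathcal I}\subseteq C^{\mathcal I}$.

Different choices in step 2 give different *runs*. Let $\mathrm{train}(C)$ be the least number of elements of a training system on which some run is correct for $C$.

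Every block is non-empty in $\mathcal I$. The leaves always partition the class of all points, including those outside $\mathcal I$.

The depths of successive tests never decrease. Indeed, after a test of depth $j$, the new selectors have depth greater than $j$, and the old selectors of depth less than $j$ still split no leaf. We call the steps with tests of depth $j$ *stage $j$*, and write $\mathcal P_j$ for the set of leaves after stages $0,\dots,j$. A block of depth at most $j$ is a union of members of $\mathcal P_j$. A deeper block lies inside one member.

**Lemma 3.1** *Let $C$ be an $\mathcal{ALC}$ concept of depth $d\ge1$ that is not equivalent to any concept of $\mathcal L_{\Sigma,\Phi}$ of smaller depth. In a correct run for $C$, the last test has depth $d$. For $j<d$, no selector of depth at most $j$ splits a member of $\mathcal P_j$, and elements of $\mathcal I$ in the same member of $\mathcal P_j$ are related by $\sim_j$.*

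*Proof* Suppose the run uses a test of depth greater than $j$. When it first does so, the leaves form $\mathcal P_j$, and no selector of depth at most $j$ splits any of them. Elements of $\mathcal I$ in one member therefore agree on the concept names and, if $j>0$, on all $\exists q.B$ with $B\in\mathcal P_{j-1}$. By induction on $j$, they are related by $\sim_j$.

For $j=d$, this would mean that $C$ splits no leaf, so the run would already have stopped. Hence no test is deeper than $d$. Some test has depth $d$, since the output is equivalent to $C$. □

The next lemma lets us replace a point by a training element from the same block, even when the tests look at predecessors, count successors or detect loops. Trees have their edges directed away from the root.

**Lemma 3.2** *Consider a run on $\mathcal I$ with output $H$ whose tests have depth at most $e+1$. Let $\mathcal J$ be a tree with root $p$, let $x$ be a successor of $p$, and let $y\in\Delta^{\mathcal I}$ lie in the same member of $\mathcal P_e$ as $x$. Then there is an interpretation $\mathcal K$, containing the elements of $\mathcal J$ and an element $y_1\sim_ey$, such that:*

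1. *the successors of $p$ in $\mathcal K$ are those in $\mathcal J$ with $x$ replaced by $y_1$, and the subtrees at the other successors are unchanged;*
2. *$p\in H^{\mathcal K}$ iff $p\in H^{\mathcal J}$.*

*Proof* Let $\mathcal K_0$ be the disjoint union of $\mathcal J$ and $e+1$ copies of $\mathcal I$, and let $y_i$ be the $i$th copy of $y$. Let $\pi$ be the cyclic permutation $x\mapsto y_1\mapsto\dots\mapsto y_{e+1}\mapsto x$, fixing all other elements. Obtain $\mathcal K$ from $\mathcal K_0$ by replacing every edge $(z,z')$ with $(z,\pi z')$. Assertion 1 is clear.

An edge of $\mathcal K$ that starts in copy $i\le e$ ends in copy $i$ or $i+1$. By induction on $j$, an element of copy $i$ is therefore $\sim_j$-related to its original whenever $i+j\le e+1$. In particular, $y_1\sim_ey$.

We now show, in the order in which blocks are created, that blocks of depth at most $e$ have the same extension in $\mathcal K$ and $\mathcal K_0$, and that all blocks have the same truth value at the fixed points of $\pi$. This gives assertion 2.

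Let $z$ lie in a block with test $D$, where $D$ has depth at most $e$ or $\pi z=z$. We check that $D$ keeps its truth value at $z$. If $\pi z\ne z$, then in $\mathcal K_0$ the elements $z$, $\pi^{-1}z$ and $x$ lie in one member of $\mathcal P_e$, so they agree on $D$.

- Concept names are unchanged.
- Suppose $D$ concerns the $q$-successors in a block $B$. Then $B$ has depth at most $e$, so its extension is unchanged and invariant under $\pi$. Hence $z$ has as many $q$-successors in $B$ as before.
- Suppose $D$ concerns the $q$-predecessors in $B$. The predecessors of $z$ in $\mathcal K$ are those of $\pi^{-1}z$ in $\mathcal K_0$, and $\pi^{-1}z$ agrees with $z$ on $D$ in $\mathcal K_0$.
- Suppose $D=\exists q.\mathsf{Self}$. Loops at fixed points are unchanged. If $\pi z\ne z$, then $z$ has no loop in $\mathcal K$, since $z$ and $\pi^{-1}z$ lie in different components of $\mathcal K_0$. It has no $q$-loop in $\mathcal K_0$ either, since $x$ has none. □

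## 4 Concepts that enforce universal interpretations

A run assigns to every point a training element from the same block. By Lemma 3.1, the first $j$ levels of the point determine the first $j$ levels of that element, up to bisimilarity. The training system thus has to imitate a tree that is revealed one level at a time. We design a target for which each further level exposes the imitation one level deeper. So $g$ extra levels force $g$ levels to be copied exactly, which explains the factor $1/2$.

### 4.1 Trees and variables

A *child* of an element is an $r$-successor outside $A$. Put
$$\Diamond D=\exists r.(\neg A\sqcap D),\qquad \Box D=\neg\Diamond\neg D,\qquad \blacklozenge D=\exists r.(A\sqcap D).$$

We use Ackermann's coding of numbers by trees, which is standard in succinctness proofs [7,14]. Write $a'\in a$ if bit $a'$ of the natural number $a$ is 1. The tree $T_a$ has no element in $A$, and its root has one child for each $a'\in a$, with subtree $T_{a'}$. Let
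$$\chi_a=\mathop{\sqcap}_{a'\in a}\Diamond\chi_{a'}\ \sqcap\ \Box\bigsqcup_{a'\in a}\chi_{a'}.$$
By induction, the root of $T_a$ satisfies $\chi_a$, and the concepts $\chi_a$ are pairwise disjoint. If $a<\mathrm{tow}(j)$, then $\chi_a$ has depth at most $j+1$. Since $a'\in a$ implies $a'\le\log_2a$, the size of $\chi_a$ is $O(a+1)$. For a node $u$ with subtree $T_{a'}$, we write $\chi_u$ for $\chi_{a'}$.

Fix integers $s\ge0$ and $1\le g\le\mathrm{tow}(s+1)$, and put
$$N=\mathrm{tow}(s),\qquad b=s+4,\qquad e=b+2g.$$
An *address* is a number $\alpha<2g(N+g)$. Since $2g(N+g)\le4\,\mathrm{tow}(s+1)^2\le\mathrm{tow}(s+3)$, the depth of $\chi_\alpha$ is at most $b$. For $m>b$, the concept
$$V(\alpha,m)=\blacklozenge(\chi_\alpha\sqcap\blacklozenge^{m-1}\top)$$
therefore has depth $m$.

A *gadget* for $V(\alpha,m)$ at a node $u$ is an $r$-path from $u$ through $m-1$ new elements of $A$. The first of these is also given children as at the root of $T_\alpha$. The gadget is *on* if the path is prolonged by one more element of $A$, called its *switch*. If the gadgets at $u$ have distinct addresses and provide all its successors in $A$, then $u$ satisfies $V(\alpha,m)$ iff the corresponding gadget is on. Gadgets do not change the children of $u$.

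For $0\le\ell\le g$ and $1\le i\le g$, a *variable of level $\ell$ and round $i$* is a concept $V(\alpha,b+\ell+i)$. For all $1\le\ell\le g$ and $0\le t\le g-\ell$, we introduce:

- a *claim* $\mathbf c_{\ell,t}$, which is a tuple of $N+\ell$ variables of level $\ell$ and round $t+\ell$;
- a tuple $\mathbf z_{\ell,t}$ of $N+\ell-1$ variables of level $\ell-1$ and round $t+\ell$;
- a *mark* $M_{\ell,t}$, which is a variable of level $\ell-1$ and round $t+1$.

Each level has at most $2g(N+g)$ variables, and we give them distinct addresses. For $0\le t\le g$, we also put $\mathbf c_{0,t}=(\chi_0,\dots,\chi_{N-1})$. The value of a tuple $\mathbf c$ at a point $v$ is a binary word, written $\mathbf c(v)$.

### 4.2 The target concept

Write $\mathbf c_{\ell,t}=(X,W_1,W_2,\dots)$ and $\mathbf z_{\ell,t}=(Z_1,Z_2,\dots)$. Let $\mathit{Rule}_{\ell,t}$ be the conjunction of
$$\mathop{\sqcap}_j\big((W_j\to\Box Z_j)\sqcap(\neg W_j\to\Box\neg Z_j)\big),$$
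$$\neg X\to\Box(\mathbf z_{\ell,t}\ne\mathbf c_{\ell-1,t}),$$
$$X\to\big(\Diamond M_{\ell,t}\sqcap\Box(M_{\ell,t}\to\mathbf z_{\ell,t}=\mathbf c_{\ell-1,t+1})\big),$$
where tuples are compared componentwise. At any point $v$ satisfying this rule, the following hold.

- **(R0)** If $\mathbf c_{\ell,t}(v)=0w$, then no child $v'$ of $v$ has $\mathbf c_{\ell-1,t}(v')=w$.
- **(R1)** If $\mathbf c_{\ell,t}(v)=1w$, then some child of $v$ satisfies $M_{\ell,t}$, and every such child $v'$ has $\mathbf c_{\ell-1,t+1}(v')=w$.

Conversely, (R0) and (R1) imply the rule if $\mathbf z_{\ell,t}$ has the value $w$ at every child. Define
$$\mathit{Valid}=\mathop{\sqcap}_{1\le\ell\le g}\ \mathop{\sqcap}_{0\le t\le g-\ell}\Box^{g-\ell}\mathit{Rule}_{\ell,t}.$$
Let $D_0=\mathit{Valid}$, and let $D_1,\dots,D_{N+g}$ be the components of $\mathbf c_{g,0}$. Our target is
$$C_{s,g}=\bigsqcup_{\alpha=0}^{N+g}\big(V(\alpha,e+1)\sqcap\Diamond D_\alpha\big).$$

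The depth of $\mathit{Rule}_{\ell,t}$ is at most $b+2\ell+t\le b+\ell+g$. Hence every $D_\alpha$ has depth at most $e$, and $C_{s,g}$ has depth $e+1=s+2g+5$. There are at most $g^2$ rules. Each contains $O(N+g)$ occurrences of variables and concepts $\chi_a$, all of size $O(g(N+g))$. So $C_{s,g}$ has size $O((N+g)^5)$.

### 4.3 Imitation forces a copy

Fix $a<\mathrm{tow}(s+g)$. For $0\le\ell\le g$, the nodes of $T_a$ at distance $g-\ell$ from the root are said to have *level* $\ell$. Such a node $u$ codes a number below $\mathrm{tow}(s+\ell)$, so $\chi_u$ has depth at most $b+\ell$.

Attach to each node of level $\ell$ a gadget for each variable of level $\ell$. A *valuation* $\sigma$ says which gadgets are on. Let $x_\sigma$ be the root of the resulting tree. All switches of round $i$ lie at distance $b+g+i$ from $x_\sigma$.

**Lemma 4.1** *Let $\mathcal I$ be an interpretation, and let $f$ map valuations to elements of $\mathcal I$ so that:*

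1. *for $0\le i\le g$, if $\sigma$ and $\sigma'$ agree on all rounds up to $i$, then $f(\sigma)\sim_{b+g+i}f(\sigma')$;*
2. *if $x_\sigma$ satisfies $\mathit{Valid}$, then so does $f(\sigma)$, and $\mathbf c_{g,0}(f(\sigma))=\mathbf c_{g,0}(x_\sigma)$.*

*Then $\chi_a^{\mathcal I}\neq\emptyset$.*

*Proof* Suppose $\chi_a^{\mathcal I}=\emptyset$. We build, one round at a time, a valuation that violates condition 2. At *time* $i\in\{0,\dots,g\}$, the variables of rounds up to $i$ have been chosen. Let $\sigma_i$ be the valuation with these values and all later variables false.

*Pebbles.* We maintain a tree of pebbles on $\mathcal I$. At time $i$, the root pebble lies on $f(\sigma_i)$ and has level $g$. Every other pebble lies on a child of the element carrying its parent pebble, and its level is one less. We use the same letter for a pebble and the element under it.

By condition 1, $f(\sigma_i)\sim_{b+g+i}f(\sigma_{i+1})$. When passing to time $i+1$, we can therefore move the pebbles from the root downwards, keeping the child relations, so that each pebble of level $\ell$ moves to a $\sim_{b+\ell+i}$-related element. This gives:

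**(P)** From time $i$ on, a concept of depth at most $b+\ell+i$ does not change its truth value at a pebble of level $\ell$.

*Active nodes.* Some nodes $u$ of $T_a$ are *activated* with a pebble $v$ of the same level that falsifies $\chi_u$. By (P), it continues to falsify $\chi_u$. At time 0, activate the root with the root pebble. When a node $u$ of level $\ell\ge1$ is activated with $v$ at time $t$, at least one of the following cases applies, and we choose one.

- *Surplus.* Some child of $v$ satisfies $\chi_{u'}$ for no child $u'$ of $u$. Put a new pebble $v'$ on it, called the *witness* of $u$. Activate all children of $u$ with $v'$, still at time $t$.
- *Deficit.* For some child $u'$ of $u$, no child of $v$ satisfies $\chi_{u'}$. Fix such a child and call it *missing*. At time $t+1$, if some child of $v$ satisfies $M_{\ell,t}$, put a new pebble $v'$ on it and activate $u'$ with $v'$. This is allowed, since $v$ still falsifies $\Diamond\chi_{u'}$ by (P).

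Each node is activated at most once, and a node of level $\ell$ only at a time $t\le g-\ell$.

*Choosing round $i$.* We use the position at time $i-1$. First consider the marks $M_{\ell,i-1}$. For every node $u$ of level $\ell$ that has children, make this mark true at exactly one child. Take the missing child if $u$ was activated at time $i-1$ in the deficit case, and any child otherwise.

Next choose the claims $\mathbf c_{\ell,t}(u)$ with $t+\ell=i$, in order of increasing $\ell$. Use the first applicable clause.

- (a) Suppose $u$ was activated at time $t$ in the surplus case, and let $w$ be the current value of $\mathbf c_{\ell-1,t}$ at its witness. If no child of $u$ has this value of $\mathbf c_{\ell-1,t}$, choose $0w$.
- (b) If $u$ has children, choose $1w$, where $w$ is the value of $\mathbf c_{\ell-1,t+1}$ at the child marked by $M_{\ell,t}$.
- (c) Otherwise, choose $0w$ for an arbitrary word $w$ of the right length.

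In each case, give $\mathbf z_{\ell,t}$ the value $w$ at all children of $u$. All values in $T_a$ that these clauses refer to have already been fixed. In (a), the value at the witness does not change later, by (P), because the components of $\mathbf c_{\ell-1,t}$ have depth at most $b+(\ell-1)+(i-1)$.

*The final position.* Let $\sigma=\sigma_g$. Each clause establishes the corresponding rule, so $x_\sigma$ satisfies $\mathit{Valid}$. By condition 2, so does $f(\sigma)$. At time $g$, every pebble of level $\ell\ge1$ thus satisfies all $\mathit{Rule}_{\ell,t}$.

We show by induction on $\ell$ that, if $u$ has level $\ell$ and was activated with $v$ at time $t$, then at time $g$
$$\mathbf c_{\ell,t}(u)\ne\mathbf c_{\ell,t}(v).\tag{1}$$

- Case $\ell=0$. The concept $\chi_u$ is a component of $\mathbf c_{0,t}$. It holds at $u$ and fails at $v$.
- Surplus case, with witness $v'$. Let $w=\mathbf c_{\ell-1,t}(v')$. By induction, no child of $u$ has this value. So clause (a) applied, and $\mathbf c_{\ell,t}(u)=0w$. Since $v'$ is a child of $v$, (R0) gives $\mathbf c_{\ell,t}(v)\ne0w$.
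- Deficit case, with missing child $u'$. By clause (b), $\mathbf c_{\ell,t}(u)=1w$ with $w=\mathbf c_{\ell-1,t+1}(u')$. Suppose that $\mathbf c_{\ell,t}(v)=1w$ too. By (R1), $v$ satisfies $\Diamond M_{\ell,t}$. This concept has depth $b+\ell+t+1$, so it already held at time $t+1$. Hence $u'$ was activated then, with a pebble $v'$ that still satisfies $M_{\ell,t}$ by (P). Now (R1) gives $\mathbf c_{\ell-1,t+1}(v')=w$, contrary to the induction hypothesis.

At the root, (1) contradicts condition 2. □

**Theorem 4.2** *Let $s\ge0$ and $1\le g\le\mathrm{tow}(s+1)$. Suppose that some run of MiMoD on $\mathcal I$ is correct for $C_{s,g}$. Then $\chi_a^{\mathcal I}\ne\emptyset$ for all $a<\mathrm{tow}(s+g)$. Consequently, $\mathcal I$ has at least $\mathrm{tow}(s+g)$ elements, and it is universal for the concepts of depth at most $s+g$ built from $\top$ by Boolean operations and $\Diamond$.*

*Proof* Fix $a<\mathrm{tow}(s+g)$. For a valuation $\sigma$ and $\alpha\le N+g$, let $\mathcal J_{\sigma,\alpha}$ be the following tree. Its root $p$ has the single child $x_\sigma$ and carries gadgets for all $V(\beta,e+1)$ with $\beta\le N+g$. Only the gadget with address $\alpha$ is on. Thus $p$ satisfies $C_{s,g}$ iff $x_\sigma$ satisfies $D_\alpha$.

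For some $\sigma$, the variable $D_1$ is true at $x_\sigma$. Deleting the switch of $V(1,e+1)$ from $\mathcal J_{\sigma,1}$ then changes the truth of $C_{s,g}$ at $p$. By (F2), no concept of depth at most $e$ is equivalent to $C_{s,g}$. So Lemma 3.1 applies with $d=e+1$.

By (F2), the member of $\mathcal P_e$ that contains $x_\sigma$ in $\mathcal J_{\sigma,\alpha}$ does not depend on $\alpha$. Let $f(\sigma)$ be an element of $\mathcal I$ in this member. We check the conditions of Lemma 4.1.

Suppose $\sigma$ and $\sigma'$ agree up to round $i$, and let $j=b+g+i\le e$. By (F2), $x_\sigma$ and $x_{\sigma'}$ lie in the same member of $\mathcal P_j$. Hence so do $f(\sigma)$ and $f(\sigma')$, and Lemma 3.1 gives condition 1.

Suppose $x_\sigma$ satisfies $\mathit{Valid}$. Apply Lemma 3.2 to $\mathcal J_{\sigma,\alpha}$, $x_\sigma$ and $y=f(\sigma)$. As the run is correct, $C_{s,g}$ has the same truth value at $p$ in $\mathcal K$ as in $\mathcal J_{\sigma,\alpha}$. For $\alpha=0$ it is true, so $p$ has a child in $\mathcal K$. This child can only be $y_1$, and hence $y\notin A^{\mathcal I}$. It follows, for every $\alpha$, that $p$ satisfies $C_{s,g}$ in $\mathcal K$ iff $y_1$ satisfies $D_\alpha$. Since $y_1\sim_ey$, the points $y$ and $x_\sigma$ agree on every $D_\alpha$. This is condition 2.

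Lemma 4.1 gives $\chi_a^{\mathcal I}\ne\emptyset$. The size bound follows because the $\chi_a$ are disjoint.

Finally, a satisfiable concept of the stated sublanguage holds at the root of a finite tree of height at most $s+g$ with no element in $A$. After repeated sibling subtrees are removed, this tree is some $T_a$ with $a<\mathrm{tow}(s+g)$. By induction on $a$, all points of $\chi_a$ agree on the concepts built from $\top$ by Boolean operations and $\Diamond$. So the concept has an instance in $\mathcal I$. □

## 5 Training systems of half the height

We now construct a small tree of blocks first, and then a training system on which MiMoD can produce it. Until the proof of Theorem 5.4, all concepts are without number restrictions. Write $X\to_RY$ if $X\sqcap\exists R.Y$ is satisfiable.

### 5.1 Generated partitions

A partition of the class of all points is *generated* if it arises from $\{\top\}$ by finitely many steps of the following kind. Choose a member $X$ and a test $D$, which is either an atom or a concept $\exists R.E$ with $E$ a union of current members. Replace $X$ by $X\sqcap D$ and $X\sqcap\neg D$ if both are satisfiable, and keep $X$ otherwise.

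The $\approx_j$-classes form a generated partition. Call a finite set $\Gamma$ of atoms and existential restrictions *closed* if it contains all atoms and all existential subconcepts of its members. A *$\Gamma$-type* is a satisfiable conjunction that contains each member of $\Gamma$ or its negation. For closed $\Gamma$, the $\Gamma$-types form a generated partition, with the members of $\Gamma$ as tests.

The following is a form of the classical filtration lemma [2].

**Lemma 5.1** *Let $\mathcal Q$ be a generated partition, $\mathcal K$ an interpretation, and $\gamma:\Delta^{\mathcal K}\to\mathcal Q$. Suppose that, for every $z\in\Delta^{\mathcal K}$ and every role $R$:*

1. *$z$ satisfies the same atoms as some point of $\gamma(z)$;*
2. *$\gamma(z)\to_R\gamma(z')$ for every $R$-successor $z'$ of $z$;*
3. *if $\exists R.E$ is a test used to generate $\mathcal Q$ and $\gamma(z)\sqsubseteq\exists R.E$, then $\gamma(z')\sqsubseteq E$ for some $R$-successor $z'$ of $z$.*

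*Then every $z$ satisfies $\gamma(z)$. In particular, if distinct elements of an interpretation lie in $X,Y\in\mathcal Q$ and $X\to_RY$, then adding an $R$-edge from the first to the second changes the $\mathcal Q$-class of no element.*

*Proof* We show along the generating steps that every $z$ satisfies the current member containing $\gamma(z)$. When this member is divided by $D$, we have $\gamma(z)\sqsubseteq D$ or $\gamma(z)\sqsubseteq\neg D$. If $D$ is an atom, use condition 1. If $D=\exists R.E$, then by induction $z'\in E^{\mathcal K}$ iff $\gamma(z')\sqsubseteq E$. Condition 3 settles the positive case and condition 2 the negative one. For the last assertion, let $\gamma$ assign the old classes. □

For a closed $\Gamma$, we next describe the points whose first $j$ levels can be completed to a given type. Similar type-based formulas are used in the construction of interpolants, see [6]. Let $\kappa,\lambda$ range over $\Gamma$-types. Let $\theta_{\kappa,0}$ be the conjunction of the atoms and negated atoms of $\kappa$, and put
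$$\theta_{\kappa,j+1}=\theta_{\kappa,0}\ \sqcap\ \mathop{\sqcap}_R\forall R.\Big(\bigsqcup_{\kappa\to_R\lambda}\theta_{\lambda,j}\Big)\ \sqcap\mathop{\sqcap}_{\substack{\exists R.E\in\Gamma\\ \kappa\sqsubseteq\exists R.E}}\exists R.\Big(\bigsqcup_{\substack{\kappa\to_R\lambda\\ \lambda\sqsubseteq E}}\theta_{\lambda,j}\Big).$$

**Lemma 5.2** *Every point of $\kappa$ satisfies $\theta_{\kappa,j}$. Every point of $\theta_{\kappa,j}$ is $\approx_j$-related to a point of $\kappa$.*

*Proof* Both assertions are proved by induction on $j$. The first is immediate, as is the second for $j=0$.

Let $x$ satisfy $\theta_{\kappa,j+1}$. Consider each role $R$, each $R$-successor $u$ of $x$, and each $\lambda$ such that $\kappa\to_R\lambda$ and $u$ satisfies $\theta_{\lambda,j}$. For each such triple, take a point of $\lambda$ that is $\approx_j$-related to $u$, in a separate interpretation. Form the disjoint union of these interpretations. Add an element $x'$ with the same atoms as $x$, having only the loops these atoms require. Make each chosen point an $R$-successor of $x'$.

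Apply Lemma 5.1 twice, each time assigning to the old elements their old classes. For the $\Gamma$-types, assign $\kappa$ to $x'$. Condition 3 holds by the last conjunct of $\theta_{\kappa,j+1}$, so $x'$ satisfies $\kappa$. For the $\approx_j$-classes, assign to $x'$ the class of $x$. Condition 3 holds because, by the middle conjunct, every $R$-successor of $x$ gave rise to a chosen point. Thus the old elements keep their $\approx_j$-classes, and $x'\approx_jx$. For every $R$, the $R$-successors of $x'$ and $x$ now realize the same $\approx_j$-classes, so $x'\approx_{j+1}x$. □

### 5.2 The tree of blocks

Let $C$ have depth $d$ and size $n$. Let $\Gamma_d$ consist of all atoms and all existential subconcepts of $C$. For $j=d-1,\dots,0$, let $\Gamma_j$ consist of the members of $\Gamma_{j+1}$ of depth at most $j$ and the existential subconcepts of all $\theta_{\kappa,j}$ formed over $\Gamma_{j+1}$. These sets are closed, and $\Gamma_0$ is the set of atoms. By construction and Lemma 5.2:

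- **(G1)** If $\exists R.E\in\Gamma_{j+1}$, then $E$ is a union of $\Gamma_j$-types.
- **(G2)** If $x$ and $x'$ have the same $\Gamma_j$-type, then some point $\approx_j$-related to $x'$ has the same $\Gamma_{j+1}$-type as $x$.

We define generated partitions $\mathcal Q_0,\dots,\mathcal Q_d$, each refining the previous one. The members of $\mathcal Q_j$ have depth at most $j$ and satisfy two invariants.

- **(I1)** Every member of $\mathcal Q_j$ lies inside one $\Gamma_j$-type, called its *colour*.
- **(I2)** If $j\ge1$, $B\in\mathcal Q_j$, $W\in\mathcal Q_{j-1}$ and $B\to_RW$, then $B\sqsubseteq\exists R.W'$ for some $W'\in\mathcal Q_{j-1}$ with the same colour as $W$.

For each $B$, $R$ and colour occurring in (I2), fix one such $W'$ and call it the *anchor* of that colour.

Obtain $\mathcal Q_0$ by testing all atoms. To obtain $\mathcal Q_{j+1}$, we ask questions about a point of $B\in\mathcal Q_j$. To *scan* a list $U_1,U_2,\dots$ of members of $\mathcal Q_j$ means to ask $\exists R.U_1,\exists R.U_2,\dots$ until an answer is positive or the list ends. For each role $R$, do the following, with all lists in a fixed order.

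1. If $j\ge1$, then for each anchor for $B$ and $R$, scan the members of $\mathcal Q_j$ inside it. This scan ends with a positive answer. Call the colour of the member at which it ends *found*.
2. For each colour of $\mathcal Q_j$ not found in phase 1, scan all members of $\mathcal Q_j$ of that colour.

These questions form a decision tree below $B$. Questions with a forced answer cause no division. The leaves of all these trees form $\mathcal Q_{j+1}$.

Suppose $B'\in\mathcal Q_{j+1}$, $U\in\mathcal Q_j$ and $B'\to_RU$. On the branch of $B'$, the colour of $U$ was either found in phase 1 or scanned in phase 2, and the latter scan cannot have failed. This proves (I2). By (I2), all points of $B'$ have $R$-successors of exactly the same $\Gamma_j$-types. They also agree on atoms, so (G1) gives (I1).

The key property is that later questions never rule out a successor that an earlier stage left possible.

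**Lemma 5.3** *Let $1\le j\le i\le d$, $B\in\mathcal Q_j$ and $W\in\mathcal Q_{j-1}$, and let $B'\in\mathcal Q_i$ lie inside $B$. If $B\to_RW$, then $B'\to_RW$.*

*Proof* It suffices to treat $i=j+1$. Indeed, $B'\to_RW$ then gives $B'\to_RU$ for some $U\in\mathcal Q_j$ inside $W$, and the argument can be repeated.

Let $W'$ be the anchor of the colour of $W$. If $W=W'$, we are done. Otherwise $W$ is not an anchor for $B$ and $R$. On the branch of $B'$, let the scan of $W'$ end at $U'$, and let $\kappa$ be the colour of $U'$.

Take a point $z$ of $B$ with an $R$-successor $w$ in $W$. The points of $U'$ have the same $\Gamma_{j-1}$-type as $w$. By (G2), there is a point $w'\approx_{j-1}w$ of type $\kappa$. In the disjoint union of the two interpretations, add an $R$-edge from $z$ to $w'$.

By Lemma 5.1, no $\approx_{j-1}$-class changes. Hence $w'$ is still in $W$. Since $z$ already had the successor $w$, its $\approx_j$-class is unchanged, so $z$ is still in $B$. As $B\to_RU'$, Lemma 5.1 also applies to the $\Gamma_j$-types, so $w'$ still has type $\kappa$. Let $U$ be the member of $\mathcal Q_j$ that now contains $w'$. Then $U\sqsubseteq W$, the colour of $U$ is $\kappa$, and $B\to_RU$.

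The question $\exists R.U$ is not asked on the branch of $B'$ in the passage from $\mathcal Q_j$ to $\mathcal Q_{j+1}$. It is not asked in phase 1 because $W$ is not an anchor, and not in phase 2 because $\kappa$ was found.

Take points $x$ of $B'$ and $u$ of $U$ in disjoint interpretations, and add an $R$-edge from $x$ to $u$. By Lemma 5.1, no $\mathcal Q_j$-class changes. So $x$ gives the same answers as before and remains in $B'$. Thus $B'\to_RU$, and hence $B'\to_RW$. □

**Theorem 5.4** *If $C$ is a concept of $\mathcal L_{\Sigma,\Phi}$ without number restrictions, of depth $d$ and size $n$, then*
$$\log^*\mathrm{train}(C)\le\tfrac12(d+\log^*n)+O(1).$$

*Proof* Take $k=1$ if $\Phi$ has no number restrictions. Let $\mathcal I$ have domain $\mathcal Q_d\times\{0,\dots,k\}$. Give $(B,i)$ the atoms of $B$, with only the loops these atoms require. For distinct elements, put a $q$-edge from $(B,i)$ to $(B',i')$ iff $B\to_qB'$. By Lemma 5.1, $(B,i)$ satisfies $B$.

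*The run.* We claim that elements of $\mathcal I$ in the same member $B$ of $\mathcal Q_j$ agree on all concepts of $\mathcal L_{\Sigma,\Phi}$ of depth at most $j$. They agree on atoms. Let $j\ge1$ and $W\in\mathcal Q_{j-1}$. If $B\to_RW$, then by Lemma 5.3 each of them has at least $k$ $R$-successors in $W$. Otherwise none of them has any. The claim follows by induction on $j$.

Let MiMoD perform the divisions that define $\mathcal Q_0,\dots,\mathcal Q_d$, in this order, until it stops. Each test is a selector. It splits its block, since all members of $\mathcal Q_d$ are non-empty in $\mathcal I$. The tests for $\mathcal Q_0$ have depth 0. The tests for $\mathcal Q_{j+1}$ have depth at most $j+1$, and by the claim no selector of depth at most $j$ then splits a leaf. So every step is legal.

By (I1), each member of $\mathcal Q_d$ lies inside $C$ or inside $\neg C$. The run therefore stops at $\mathcal Q_d$ or earlier. Each final leaf is a union of members of $\mathcal Q_d$, all non-empty in $\mathcal I$, and is not split by $C$. So it lies inside $C$ or inside $\neg C$, and the run is correct.

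*The size.* Let $p_j=|\mathcal Q_j|$, so that $\mathcal I$ has $(k+1)p_d$ elements. Members of $\mathcal Q_j$ are unions of $\approx_j$-classes, and hence
$$p_j\le\mathrm{tow}(j+O(1)).\tag{2}$$
This proves the theorem if $\log^*n\ge d$, so assume $\log^*n<d$.

Let $m_j=|\Gamma_j|$, and let $\rho$ be the number of roles. We have $m_d\le n+O(1)$ and $m_j\le m_{j+1}+d\,2^{m_{j+1}}(m_{j+1}+\rho)$. As $d\le n$, (F3) gives
$$m_j\le\mathrm{tow}(d-j+\log^*n+O(1)).\tag{3}$$

Put $h=\lceil(d+\log^*n)/2\rceil$, so that $1\le h\le d$. For $j\ge h$, a branch leading from $\mathcal Q_j$ to $\mathcal Q_{j+1}$ makes at most $\rho(2^{m_{j-1}}+2^{m_j})$ scans. By (3), these numbers have a common bound $S\le\mathrm{tow}(h+O(1))$. Each scan has at most $p_j+1$ outcomes, so $p_{j+1}+1\le(p_j+1)^{S+1}$. Therefore
$$p_d\le(p_h+1)^{(S+1)^d}.$$
By (2) and $d\le n\le\mathrm{tow}(h)$, this is at most $\mathrm{tow}(h+O(1))$. □

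## 6 The cost of C-learnability with MiMoD

Let $T(d,n)$ be the maximum of $\mathrm{train}(C)$ over the concepts $C$ of $\mathcal L_{\Sigma,\Phi}$ without number restrictions that have depth at most $d$ and size at most $n$.

**Theorem 6.1** *For $d\ge1$ and $d^6\le n\le\mathrm{tow}(d)$,*
$$\log^*T(d,n)=\frac{d+\log^*n}{2}\pm O(1).$$
*The lower bound is attained by $\mathcal{ALC}$ concepts over one concept name and one role name.*

*Proof* The upper bound is Theorem 5.4. For the lower bound, we may assume that $d$ is large. Let $s$ be the largest integer with $s\le d-7$ and $\mathrm{tow}(s)\le n^{1/6}$, and let $g=\lfloor(d-s-5)/2\rfloor\ge1$.

If $s=d-7$, then $g=1$. Otherwise $g\le d\le n^{1/6}<\mathrm{tow}(s+1)$. In both cases, $g\le\mathrm{tow}(s+1)$ and $s\ge\log^*n-O(1)$.

The concept $C_{s,g}$ has depth at most $d$. Its size is $O(n^{5/6})$, which is at most $n$ for large $d$. By Theorem 4.2, $\log^*\mathrm{train}(C_{s,g})\ge s+g\ge(d+s)/2-3$. □

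**Corollary 6.2** *For every $d\ge9$, there is an $\mathcal{ALC}$ concept of depth at most $d$ and size $O(d^5)$ for which every run of MiMoD on every training system with fewer than $\mathrm{tow}(\lceil d/2\rceil-2)$ elements is incorrect.*

*Proof* Let $s$ be the largest integer with $\mathrm{tow}(s)\le d$, so that $2\le s\le d-7$. Apply Theorem 4.2 with $g=\lfloor(d-s-5)/2\rfloor$. □

In particular, no heuristic for breaking ties, such as information gain, gives MiMoD training systems of size elementary in the size of the target.

## 7 On tie-breaking and the priority rule

By [8, Lemma 3.3 and Theorem 6.1], every target of depth $d$ has a training system of size at most $\mathrm{tow}(d+O(1))$ on which *all* runs are correct. For $\mathcal{ALC}$, this stronger guarantee needs the full height.

**Theorem 7.1** *Let $\Phi=\emptyset$, $E_0=A$ and $E_{j+1}=\exists r.E_j$. If $d\ge2$ and every run of MiMoD on $\mathcal I$ is correct for $E_d$, then $\mathcal I$ has at least $\mathrm{tow}(d-1)$ elements.*

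*Proof* Lemma 3.1 applies. Together with (F1), it shows that, in every run and for $j<d$, the partition $\mathcal P_j$ induces exactly the $\sim_j$-classes on $\mathcal I$. Below, "successor" means $r$-successor. The first two claims hold in every run.

*Claim 1. For $j\le d$, each member of $\mathcal P_j$ lies inside $E_j$ or inside $\neg E_j$.*

For $j=d$, this is correctness. Let $j<d$, and take two points in one member of $\mathcal P_j$. Give each a new predecessor with no concept names and no other successors. The predecessors agree on all tests of depth at most $j+1$. By downward induction they agree on $E_{j+1}$, so the two points agree on $E_j$.

*Claim 2. Let $j\le d-2$, and let a point $x$ and an element $y$ of $\mathcal I$ lie in one member of $\mathcal P_{j+1}$. Suppose $x$ has a successor $u$ in $U\in\mathcal P_j$ from which an $r$-path of length $j$ starts. Then $y$ has a successor in $U$.*

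We may replace $x$ by its unravelling cut at depth $j+1$, so that $x$ falsifies $E_d$. Obtain $x'$ from $x$ by adding a successor $u'$. Its subtree is a copy of the one at $u$, with a path of length $j$ prolonged to length $d-1$ and ending in $A$. Then $u'\sim_ju$, $x'\sim_{j+1}x$, and $x'$ satisfies $E_d$.

Some block containing both $x$ and $x'$ therefore has a test that separates them. This test has depth at least $j+2$ and has the form $\exists r.B$ with $u'$ in $B$. So $B\sqsubseteq U$. Since the test splits its block, some element of $\mathcal I$ in the same member of $\mathcal P_{j+1}$ as $y$ has a successor in $U$. By Lemma 3.1, so does $y$.

Let $Z_j$ be the set of $\sim_j$-classes of $\mathcal I$ inside $E_j^{\mathcal I}$. Fix $j\le d-2$. Let $S(y)$ be the set of classes in $Z_j$ that contain a successor of $y$. Call $y$ *ready* if $j=0$, or if every element of $E_j^{\mathcal I}$ is $\sim_{j-1}$-related to a successor of $y$. Readiness is invariant under $\sim_j$.

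*Claim 3. There are ready elements $y$ with $S(y)=\emptyset$ both inside and outside $A^{\mathcal I}$.*

Take a point $x$ with the desired truth value of $A$. If $j=0$, give it no successors. Otherwise, its successors are the unravellings of all elements of $E_j^{\mathcal I}$, cut at depth $j-1$. Then $x$ falsifies $E_{j+1}$. Let $y$ be an element of $\mathcal I$ in the same member of $\mathcal P_{j+1}$. By Claim 1, $y$ agrees with $x$ on $A$, and $S(y)=\emptyset$. If $j\ge1$, then $y$ is ready by Claim 2 for $j-1$.

*Claim 4. If $y$ is ready and $U\in Z_j\setminus S(y)$, then some $y'\sim_jy$ in $\mathcal I$ has $S(y')=S(y)\cup\{U\}$.*

Follow any run to the end of stage $j$, and regard $U$ as a member of $\mathcal P_j$. Continue with the selectors $\exists r.B$, for $B\in\mathcal P_j\setminus\{U\}$, as long as one of them splits a leaf. These steps are legal by Lemma 3.1. Let $Y$ be the leaf that then contains $y$, and finish the run arbitrarily. If some element of $Y^{\mathcal I}$ has a successor in $U$, it is the required $y'$.

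Otherwise, all elements of $Y^{\mathcal I}$ have successors in the same members of $\mathcal P_j$. No further test $\exists r.B$ is then made on the branch of $y$ in stage $j+1$. Let $x$ be a new element with the concept names and outgoing edges of $y$, and one more successor in $U$. As $y$ is ready, $x\sim_jy$. The two also agree on every test of stage $j+1$ on the branch of $y$, so they lie in one member of $\mathcal P_{j+1}$. Claim 2 gives $U\in S(y)$, a contradiction.

By Claims 3 and 4, every non-empty subset of $Z_j$ occurs as $S(y)$ with either truth value of $A$. These elements satisfy $E_{j+1}$ and lie in different $\sim_{j+1}$-classes. Claim 1 gives $|Z_0|\ge1$, and so
$$|Z_{j+1}|\ge2\,(2^{|Z_j|}-1)\ge2^{|Z_j|}\qquad(j\le d-2).$$
Hence $|Z_{d-1}|\ge\mathrm{tow}(d-1)$. □

The last result shows that the form of the selectors alone does not force a non-elementary cost.

**Proposition 7.2** *If the minimality requirement is removed from step 2 of MiMoD, then every $\mathcal{ALC}$ concept $C$ of size $n$ has a correct run on a training system with $2^{2^{O(n)}}$ elements.*

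*Proof* Process the concept names and existential subconcepts of $C$ in order of depth, making only divisions into two satisfiable parts. For a concept name, test it at every leaf. For $\exists q.E$, the concept $E$ is already a union of leaves. At every leaf, scan this list of leaves for the role $q$.

Each of these at most $n$ steps turns $p$ leaves into at most $p(p+1)$. We end with $L\le2^{2^n}$ leaves, each inside $C$ or inside $\neg C$. A leaf has depth at most $n$ and fewer than $L$ distinct existential subconcepts, so it has a tree model with at most $L^{n+1}$ elements. On the disjoint union of these models, every division is a split. As in Theorem 5.4, the run that follows these divisions is correct whenever it stops. □

## 8 Concluding remarks

Universal interpretations were introduced in [8] as a sufficient condition for correct learning. For some short $\mathcal{ALC}$ targets, they are also necessary for MiMoD, with respect to a sublanguage of about half the modal depth. With the most favourable tie-breaking, the worst-case tower height for targets without number restrictions is the mean of $d$ and $\log^*n$, up to a constant, throughout the range $d^6\le n\le\mathrm{tow}(d)$.

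These lower bounds concern MiMoD and do not apply to arbitrary learners. They hold when the selectors use number restrictions, but our upper bound does not cover targets that use them. Whether such targets can force a tower of more than half the height remains open. Theorem 7.1 is proved only for $\mathcal{ALC}$ selectors.
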